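\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\RT}{\widetilde{R}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\gmm}{\mathrm{GMM}}
\newcommand{\scm}{\mathrm{SCM}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf Constrained GMM for Partitioned Longitudinal Outcomes:
A Short Proof through Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manschot and Hector analyze long series of correlated outcomes by fitting $J$
blocks of time separately and recombining them through a constrained, penalized
generalized method of moments (GMM). Their main theorem is the asymptotic
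normality of the combined estimator. We give a short proof of it. The block
criteria, the GMM criterion and the criterion behind their one-step estimator are
all exactly least squares criteria with parameter-dependent coefficients, so one
elementary lemma handles all three. The proof never differentiates an objective
function and has no separate consistency argument. The source does not print its
regularity conditions, so we state our own. For fixed $J$ they are the usual
compactness, smoothness, domination and identification conditions. For diverging
$J$ we assume uniform fourth-moment, Lipschitz, nondegeneracy and identification
conditions and a bound on the penalty. With $N$ subjects, the same lemma then
gives a normal limit with an explicit penalty bias when $J^6/N\to0$.
\end{abstract}

\noindent{\it Keywords:} Divide and conquer, Generalized method of moments,
Increasing dimension, Linear constraints, Quadratic inference functions.

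\section{Introduction}\label{s:intro}

An accelerometer worn for a week returns some ten thousand correlated readings
from one person, and a regression that accounts for their dependence is expensive
to fit. \citet{mh}, henceforth MH, cut the time axis into $J$ blocks and fit each
block by quadratic inference functions \citep[QIF,][]{qll}. Building on
\citet{hs}, they combine the blocks by the GMM of \citet{hansen}, with a ridge
penalty of size $\lambda_N$ and linear constraints that join the fitted curves.
Inference rests on their Theorem~2: under regularity conditions, if
$\lambda_N=o(N^{-1/2})$ then
\begin{equation}\label{e:main}
\sqrt N(\widehat\theta_{\gmm}-\theta_0)\overset{d}{\to}\cN(0,\RT\Sigma\RT^\top),
\end{equation}
where $\RT$ parameterizes the constraints and $\Sigma$ is the efficient GMM
covariance. Their other five theorems concern consistency, diverging $J$, and a
closed-form smooth constrained meta (SCM) estimator.

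The standard route to \eqref{e:main}, which MH cite, is that of \citet{nm}: prove
consistency from uniform convergence of the objective, then expand the first-order
conditions. Here the moment conditions already contain a Jacobian and an inverse
sample covariance, and the expansion differentiates both. The SCM estimator needs
a further expansion for the block estimators; see \citet{pl} for the derivatives
involved. For diverging $J$, MH turn to a different argument, after \citet{fp}.
\citet{gn} treat square systems of estimating equations under milder growth
conditions, using a curvature condition and entropy bounds.

A second route compares the objective with a quadratic. The closest earlier
argument is that of \citet{pp}, for fixed dimension and no penalty. It proceeds
through a consistency theorem, a rate step and a local comparison with linear
least squares, with additional lemmas for parameter-dependent weights. Allowing the
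error of the quadratic to be proportional to its size is also a known device
\citep{sherman,spokoiny}. We borrow both ideas.

Our observation is that the criteria of MH need no approximation to bring them
into this form. Over the whole parameter set, each is a quadratic form whose matrix
depends on the parameter. This has three consequences:
(i) one deterministic lemma gives consistency, rate and asymptotic linearity, with
no first-order conditions and no stochastic equicontinuity of a normalized process;
(ii) the distributed, GMM and SCM steps are three instances of that lemma; and
(iii) the lemma is dimension-free and uses the constraints only through the
subspace they define, so it also covers diverging $J$.

We should be precise about what is being reproved. The arXiv version of MH outlines
its proofs, but leaves them and its conditions (A1)--(A3) and (A1*)--(A6*) to be
obtained on request. We therefore cannot compare hypotheses line by line. For fixed
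$J$ we obtain the conclusions of their Theorems 1, 2, 5 and 6, with the same orders
of $\lambda_N$, under standard conditions on the subject-level scores. For
diverging $J$ we allow faster growth than their Theorems 3 and 4, but we restrict
the penalty further. An example shows that, under our other conditions, the printed
orders of $\lambda_N$ do not suffice.

Section~\ref{s:setup} fixes notation and a running example. Section~\ref{s:est}
defines the estimators and proves the lemma. Section~\ref{s:theory} treats the GMM
estimator, Section~\ref{s:scm} the SCM estimator, and Section~\ref{s:disc}
concludes. Our theorems are numbered as in MH.

\section{Problem Setup}\label{s:setup}

Subjects $i=1,\dots,N$ are independent. Subject $i$ has $M_i$ outcomes, whose means
are a known function of $X_{im}^\top\beta(t_{im})+Z_{im}^\top\eta$. On the $j$th
block of time, $\beta$ is a basis expansion with coefficient vector $\gamma_j$. Put
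$\theta_j=(\gamma_j,\eta)$, $\gamma=(\gamma_1,\dots,\gamma_J)$ and
$\theta=(\gamma,\eta)$. Smoothness at the block edges is a constraint $H\gamma=0$.
Deleting the coordinates that it determines leaves a subvector $\theta_*$, and
$\theta=\RT\theta_*$. As in MH, the true value $\theta_0=\RT\theta_{*0}$ satisfies
the model and the constraint. Subject $i$ contributes to block $j$ an extended score
$g_{ij}(\theta_j)$, a vector of weighted residuals with mean zero at the true value.
Its particular form plays no role below.

We work with $x=(\theta_1,\dots,\theta_J)$, in which each block has its own copy of
$\eta$. It ranges over $\Theta=\Theta_1\times\dots\times\Theta_J$, with each
$\Theta_j$ compact and convex. Equality of the copies and $H\gamma=0$ together say
that $x=L\theta_*$ for an injective matrix $L$, whose range we call $\cL$. The true
value is $x_0\in\Theta\cap\cL$. Note that $\theta$ is a subvector of $x$, and the
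corresponding rows of $L$ form $\RT$. Let $D$ be the diagonal zero-one matrix that
selects the $\gamma$ coordinates of $x$.

Norms are Euclidean or operator norms, and $\|a\|_\Omega^2=a^\top\Omega a$.
Estimators are measurable global minimizers, defined arbitrarily when a required
inverse does not exist. Inequalities for sample matrices are asserted on events
whose probability tends to one.

\textit{Block Means Example}: Each block has one outcome, and there is no $\eta$
and no constraint. Let $Y_i\sim\cN(\mathbf 1,T)$ for a $J\times J$ correlation
matrix $T$, and take $g_{ij}=Y_{ij}-\gamma_j$ and $\Theta_j=[0,2]$. We use this
model to examine the penalty.

\section{Distributed and Combined Estimation}\label{s:est}

\subsection{Three Estimators}

Stack the $g_{ij}(\theta_j)$ into $g_i(x)$, and define
\[
\bar g=\frac1N\sum_i g_i,\qquad \Gamma_N=\nabla\bar g,\qquad
\Lambda_N=\frac1N\sum_i g_ig_i^\top,\qquad B_N=\Gamma_N^\top C_N^{-1},
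\]
where $C_N$ is the block diagonal part of $\Lambda_N$. The matrices $\Gamma_N$ and
$B_N$ are also block diagonal. The moment function of MH is $\bar G=B_N\bar g$, and
their estimators are
\begin{align}
\widehat x_{\all}&=\arg\min_{x\in\Theta}\ \|\bar g(x)\|^2_{C_N^{-1}(x)},
\label{e:qif}\\
\widehat x_{\gmm}&=\arg\min_{x\in\Theta\cap\cL}\
\|\bar G(x)\|_{W_N}^2+\lambda_Nx^\top Dx,\label{e:gmm}\\
\widehat x_{\scm}&=\arg\min_{x\in\cL}\
\|S_N(x-\widehat x_{\all})\|_{W_N}^2+\lambda_Nx^\top Dx.\label{e:scm}
\end{align}
Here $\lambda_N\ge0$ is nonrandom, $S_N=\nabla\bar G(\widehat x_{\all})$, and
$W_N=V_N^{-1}$, where $V_N=(B_N\Lambda_NB_N^\top)(\widehat x_{\all})$ is the
plug-in covariance. Problem \eqref{e:qif} separates into the $J$ block QIF problems.
The normal equations of \eqref{e:scm} give the SCM formula of MH,
\[
\widehat\theta_{*,\scm}=(L^\top S_N^\top W_NS_NL+\lambda_NL^\top DL)^{-1}
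L^\top S_N^\top W_NS_N\widehat x_{\all}.
\]

\subsection{A Common Criterion}

Write $h=x-x_0$, $z=\bar g(x_0)$ and $b=\lambda_NDx_0$. By the fundamental theorem
of calculus,
\begin{equation}\label{e:secant}
\bar g(x_0+h)=z+\bar\Gamma_N(h)h,\qquad
\bar\Gamma_N(h)=\int_0^1\Gamma_N(x_0+th)\,dt .
\end{equation}
Up to an additive constant, both \eqref{e:qif} and \eqref{e:gmm} therefore have the
form
\begin{equation}\label{e:F}
F(h)=\|z+A(h)h\|^2_{\Omega(h)}+2b^\top h+\lambda h^\top Dh
\end{equation}
with $A=\bar\Gamma_N$. For \eqref{e:qif}, the weight is $\Omega=C_N^{-1}$ and
$b=0$, $\lambda=0$. For \eqref{e:gmm}, it is $\Omega=B_N^\top W_NB_N$, and
$\lambda=\lambda_N$. Both weights are evaluated at $x_0+h$. Since $B_N$ now belongs
to the weight, we will not have to differentiate it. Criterion \eqref{e:scm} also
has the form \eqref{e:F}, with $A=I$, $\Omega=S_N^\top W_NS_N$ and $z$ replaced by
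$-\widehat h_{\all}$.

The first term of \eqref{e:F} is the quadratic form in the stacked vector $(z,h)$
with matrix
\[
M(h)=[\,I\ \ A(h)\,]^\top\,\Omega(h)\,[\,I\ \ A(h)\,].
\]
Freezing $A$ and $\Omega$ at constant matrices $A_0$ and $\Omega_0$ gives a matrix
$M_0$ and an ordinary quadratic $Q(h)=\|z+A_0h\|_{\Omega_0}^2+2b^\top h$.

\begin{lemma}[Freezing the Coefficients]\label{l:key}
Let $\cE$ be a subspace and $0\in\cT\subset\cE$. Let $\widehat h$ minimize $F$ over
$\cT$, where $\Omega(h)\succeq0$ and $\lambda\ge0$. Let $\kappa>0$.
\begin{enumerate}
\item[(a)] If $\|\Omega(h)\|\le K$ and $\|A(h)h\|_{\Omega(h)}^2\ge\kappa\|h\|^2$ on
$\cT$, then
\[
\|\widehat h\|^2\le 8K\|z\|^2/\kappa+16\|b\|^2/\kappa^2 .
\]
\item[(b)] Suppose $\|A_0h\|_{\Omega_0}^2\ge\kappa\|h\|^2$ on $\cE$, and let
$h^\circ$ minimize $Q$ over $\cE$. If $h^\circ\in\cT$, and
$\|M(h)-M_0\|+\lambda\le\varepsilon\le\kappa/4$ at the two points $h=\widehat h$
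and $h=h^\circ$, then
\[
\|\widehat h-h^\circ\|^2\le(6\varepsilon/\kappa)(\|z\|^2+\|h^\circ\|^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $\|z+a\|_\Omega^2\ge\frac12\|a\|_\Omega^2-\|z\|_\Omega^2$ and
$2|b^\top h|\le\frac\kappa4\|h\|^2+\frac4\kappa\|b\|^2$ to get
\[
\tfrac\kappa4\|\widehat h\|^2-K\|z\|^2-\tfrac4\kappa\|b\|^2
\le F(\widehat h)\le F(0)\le K\|z\|^2 .
\]
(b) At both points, $|F(h)-Q(h)|\le\varepsilon(\|z\|^2+\|h\|^2)$. Put
$d=\widehat h-h^\circ$. Completing the square and using
$F(\widehat h)\le F(h^\circ)$,
\[
\kappa\|d\|^2\le Q(\widehat h)-Q(h^\circ)
\le\varepsilon(2\|z\|^2+\|\widehat h\|^2+\|h^\circ\|^2)
\le\varepsilon(2\|z\|^2+3\|h^\circ\|^2+2\|d\|^2).
\]
Since $2\varepsilon\le\kappa/2$, the last term can be absorbed on the left.
\end{proof}

\section{Asymptotic Theory}\label{s:theory}

Let $m$, $\Gamma$ and $\Lambda$ be the population versions of $\bar g$, $\Gamma_N$
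and $\Lambda_N$. They are limits of expectations in Section~\ref{ss:fixed} and
expectations in Section~\ref{ss:div}. Form $C$, $B$ and $\bar\Gamma$ from them as
above, so that $m(x_0+h)=\bar\Gamma(h)h$. A subscript $0$ means evaluation at
$x_0$. Define
\begin{gather*}
G_i=B_0g_i(x_0),\qquad \xi=B_0z=\frac1N\sum_iG_i,\qquad
V_0=B_0\Lambda_0B_0^\top,\qquad W=V_0^{-1},\\
S=B_0\Gamma_0=\Gamma_0^\top C_0^{-1}\Gamma_0,\qquad
\Sigma=(L^\top SWSL)^{-1},\qquad \Psi=L\Sigma L^\top .
\end{gather*}
The matrix $SL$ is the derivative of $Bm$ with respect to $\theta_*$ at the truth.
It is the population sensitivity matrix, which MH write as $\E\{S_{\theta_*}\}$, so
$\Sigma$ is their covariance matrix.

We freeze $A$ at $\Gamma_0$, and $\Omega$ at $C_0^{-1}$ in \eqref{e:qif} and at
$B_0^\top WB_0$ in \eqref{e:gmm}. The subspace $\cE$ is the whole space in the first
case and $\cL$ in the second, and $\cT=(\Theta-x_0)\cap\cE$. The frozen minimizers
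are
\begin{equation}\label{e:frozen}
h^\circ_{\all}=-S^{-1}\xi,\qquad h^\circ_{\gmm}=-\Psi(SW\xi+b).
\end{equation}
We will also use the identity $(\Psi SW)V_0(\Psi SW)^\top=\Psi SWS\Psi=\Psi$.

\subsection{Theory for Fixed $M_i$}\label{ss:fixed}

Here $J$ is fixed. Write $f_i=(\nabla g_i,\,g_ig_i^\top)$.
\begin{enumerate}
\item[(F1)] Each $g_i$ is continuously differentiable on $\Theta$. The variables
$\sup_\Theta\|f_i\|$ are uniformly integrable,
$\sup_i\E\sup_{\|x-x'\|\le\delta}\|f_i(x)-f_i(x')\|\to0$ as $\delta\to0$, and
$N^{-1}\sum_i\E f_i(x)$ converges for each $x$.
\item[(F2)] $V_0$ is nonsingular, and so is $C(x)$ on $\Theta$. The only zero of $m$
in $\Theta$, and the only zero of $Bm$ in $\Theta\cap\cL$, is $x_0$.
\item[(F3)] $x_0$ is interior to $\Theta$.
\end{enumerate}
For identically distributed subjects with continuously differentiable scores, (F1)
reduces by dominated convergence to
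$\E\sup_\Theta(\|\nabla g_1\|+\|g_1\|^2)<\infty$. Condition (F2) says that the
inverses exist and that the block and combined problems identify the parameter.

\begin{theorem}[Consistency of $\widehat\theta_{\gmm}$]\label{t:1}
Under (F1) and (F2), if $\lambda_N\to0$ then
$\|\widehat\theta_{\gmm}-\theta_0\|=O_p(N^{-1/2}+\lambda_N)$.
\end{theorem}

\begin{theorem}[Asymptotic Normality of $\widehat\theta_{\gmm}$]\label{t:2}
Under (F1)--(F3), if $\lambda_N=o(N^{-1/2})$ then
$\sqrt N(\widehat\theta_{\gmm}-\theta_0)\overset{d}{\to}\cN(0,\RT\Sigma\RT^\top)$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{t:1} and \ref{t:2}]
\textit{Averages.} A centered average of independent, uniformly integrable variables
tends to zero in probability. Apply this to $f_i$ at the points of a finite
$\delta$-net of $\Theta$, and control the remaining points by Markov's inequality and
the modulus in (F1). This gives the usual uniform law \citep{andrews}:
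$\Gamma_N\to\Gamma$ and $\Lambda_N\to\Lambda$ uniformly in probability, with
continuous limits. The same follows for $\bar\Gamma_N$, $C_N^{-1}$ and $B_N$.
Uniform integrability of $\|g_i(x_0)\|^2$ implies Lindeberg's condition, so
$\sqrt Nz\overset{d}{\to}\cN(0,\Lambda_0)$.

\textit{The lemma.} Consider \eqref{e:F} with $A=\bar\Gamma_N$ and any sample weight
that converges uniformly in probability to a continuous $\Omega$ satisfying
\begin{equation}\label{e:id}
\|m(x_0+h)\|_{\Omega(h)}>0\ \text{ on }\cT\setminus\{0\},\qquad
\Gamma_0^\top\Omega(0)\Gamma_0\succ0\ \text{ on }\cE .
\end{equation}
The ratio $\|\bar\Gamma(h)h\|^2_{\Omega(h)}/\|h\|^2$ has a positive lower bound on
$\cT\setminus\{0\}$: near zero by the second condition, and elsewhere by the first
and compactness. The sample ratio differs from it by $o_p(1)$ uniformly, so
Lemma~\ref{l:key}(a) applies with constant $\kappa$ and $K$. Thus $\widehat h$, like
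$h^\circ$, is $O_p(N^{-1/2}+\lambda_N)$. In particular $M(h)-M_0=o_p(1)$ at both
points. Under (F3) we have $h^\circ\in\cT$, and Lemma~\ref{l:key}(b) gives
$\widehat h=h^\circ+o_p(N^{-1/2}+\lambda_N)$.

\textit{Two applications.} Since $V_0$ is nonsingular, $\Gamma_0$ has full column
rank and $S\succ0$. So (F2) gives \eqref{e:id} for $\Omega=C^{-1}$. As
\eqref{e:qif} has no penalty, we get $\widehat h_{\all}=O_p(N^{-1/2})$, and hence
$W_N\overset{p}{\to}W$. The weight in \eqref{e:gmm} now converges uniformly to
$\Omega=B^\top WB$, which also satisfies \eqref{e:id} by (F2). This proves
Theorem~\ref{t:1}. Under (F3), the two applications give
\begin{equation}\label{e:exp}
\widehat h_{\all}=h^\circ_{\all}+o_p(N^{-1/2}),\qquad
\widehat h_{\gmm}=h^\circ_{\gmm}+o_p(N^{-1/2}+\lambda_N).
\end{equation}
If $\sqrt N\lambda_N\to0$, then $\sqrt Nb\to0$, and \eqref{e:frozen} yields
$\sqrt N\,\widehat h_{\gmm}\overset{d}{\to}\cN(0,L\Sigma L^\top)$. Reading off the
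coordinates of $\theta$ proves Theorem~\ref{t:2}.
\end{proof}

MH also allow other positive semi-definite weights $W_N\overset{p}{\to}W$. The proof
is unchanged whenever $B^\top WB$ satisfies \eqref{e:id}. With $\Psi$ formed from
that $W$, the limiting covariance of $\sqrt N\,\widehat h_{\gmm}$ is
$\Psi SWV_0WS\Psi$.

\subsection{Theory for Diverging $M_i$}\label{ss:div}

Now blocks are added as $N$ grows, while the dimensions of $\theta_j$ and $g_{ij}$
stay bounded. The dimension of $\theta$ is thus of order $J$. The distribution of
the data may depend on $N$, but the constants $c,K>0$ do not depend on $i$, $j$ or
$N$. Put $v=\|V_0\|$.
\begin{enumerate}
\item[(D1)] $\Theta_j$ lies in the ball of radius $K$ about the origin and contains
the ball of radius $c$ about $\theta_{j0}$. On $\Theta_j$, the norms of $g_{ij}$ and
$\nabla g_{ij}$ and the Lipschitz constant of $\nabla g_{ij}$ are at most $U_{ij}$,
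where $U_{ij}\ge1$ and $\E U_{ij}^4\le K$.
\item[(D2)] $V_0\succeq cI$. On $\Theta$, $C(x)\succeq cI$ and
$\|B(x)m(x)\|\ge c\|x-x_0\|$.
\item[(D3)] $\lambda_Nv(1+\|\gamma_0\|)=O(\sqrt{J/N})$.
\end{enumerate}
Being block diagonal, $\Gamma$, $C$ and $B$ are bounded in norm. Hence
$\E\|G_i\|^4=O(J^2)$ and $c\le v\le\tr V_0=O(J)$. Letting $x\to x_0$ in (D2) gives
$S\succeq cI$. If $v$ is bounded, then (D3) holds for every $\lambda_N=O(N^{-1/2})$.

\begin{theorem}[Consistency for Diverging $J$]\label{t:3}
Under (D1)--(D3), if $v^2J^2/N\to0$ then
$\|\widehat\theta_{\gmm}-\theta_0\|=O_p(\sqrt{J/N})$.
\end{theorem}

\begin{theorem}[Asymptotic Normality for Diverging $J$]\label{t:4}
Assume (D1)--(D3) and $v^2J^4/N\to0$. Let the nonrandom matrix $\cH_N$ have a fixed
number of linearly independent rows, and put $\Sigma_\cH=\cH_N\Sigma\cH_N^\top$ and
$\Delta_N=\lambda_N\cH_N\Sigma L^\top Dx_0$. Then
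\[
\sqrt N\,\Sigma_\cH^{-1/2}
\{\cH_N(\widehat\theta_{*,\gmm}-\theta_{*0})+\Delta_N\}\overset{d}{\to}\cN(0,I).
\]
If $\Sigma_\cH\to\Sigma_\infty$, then
$\sqrt N\cH_N(\widehat\theta_{*,\gmm}-\theta_{*0})\overset{d}{\to}\cN(0,\Sigma_\infty)$
if and only if $\sqrt N\Delta_N\to0$.
\end{theorem}

Since $v=O(J)$, the growth conditions follow from $J^4/N\to0$ and $J^6/N\to0$,
respectively. The exponents in MH are $6$ and $7$. For bounded $v$, ours become $2$
and $4$.

\begin{proof}[Proof of Theorems \ref{t:3} and \ref{t:4}]
We repeat the previous proof, keeping track of the size of $\varepsilon$.

\textit{Averages.} The array $f_{ij}=(\nabla g_{ij},g_{ij}g_{ij}^\top)$ has norm and
Lipschitz constant $O(U_{ij}^2)$. For any fixed $x\in\Theta$, adding variances gives
\[
\E\sum_j\Big\|\frac1N\sum_i\{f_{ij}(\theta_j)-\E f_{ij}(\theta_j)\}\Big\|^2=O(J/N).
\]
The same bound holds for $g_{ij}$ and for $U_{ij}^2$ in place of $f_{ij}$. Therefore
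$\|z\|=O_p(\sqrt{J/N})$ and $\max_jN^{-1}\sum_iU_{ij}^2=O_p(1)$. For fixed $\delta$,
each $\Theta_j$ has a $\delta$-net of bounded size. Applying the display at the net
points and the Lipschitz bound between them, we get
$\sup_\Theta(\|\Gamma_N-\Gamma\|+\|C_N-C\|)=o_p(1)$. By (D2),
\begin{equation}\label{e:lower}
\|B_N(x_0+h)\bar\Gamma_N(h)h\|\ge(c/2)\|h\|\qquad\text{on }\Theta-x_0 .
\end{equation}
Applying the display at $x_0$ instead, the $j$th blocks of $\Gamma_N(x)-\Gamma_0$,
$C_N^{-1}(x)-C_0^{-1}$ and $B_N(x)-B_0$ have norm at most
\begin{equation}\label{e:local}
O_p(1)\,(e_j+\|h_j\|),\qquad\text{where }\textstyle\sum_je_j^2=O_p(J/N).
\end{equation}
Here $e_j$ is the $j$th norm in the display, and the factor $O_p(1)$ is uniform in
$j$ and $x$.

\textit{Distributed step.} Since $\Gamma_N^\top C_N^{-1/2}$ is bounded,
\eqref{e:lower} gives the hypothesis of Lemma~\ref{l:key}(a) for \eqref{e:qif} with
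constant $\kappa$. So $\widehat h_{\all}$, like $h^\circ_{\all}$, is
$O_p(\sqrt{J/N})$. Then $h^\circ_{\all}\in\cT$ by (D1), and \eqref{e:local} lets us
take $\varepsilon=O_p(\sqrt{J/N})$ in part (b). Thus
\begin{equation}\label{e:block}
\|\widehat h_{\all}-h^\circ_{\all}\|^2=O_p\{(J/N)^{3/2}\}.
\end{equation}

\textit{Weight matrix.} We have $V_N=N^{-1}\sum_i\widehat G_i\widehat G_i^\top$ with
$\widehat G_i=(B_Ng_i)(\widehat x_{\all})$. By \eqref{e:local}, the $j$th block of
$\widehat G_i-G_i$ has norm at most $O_p(1)U_{ij}(e_j+\|\widehat h_{\all,j}\|)$.
Hence $N^{-1}\sum_i\|\widehat G_i-G_i\|^2=O_p(J/N)$, while
$N^{-1}\sum_i\|G_i\|^2=O_p(J)$. By the Cauchy--Schwarz inequality, $V_N$ is within
$O_p(J/\sqrt N)$ of $N^{-1}\sum_iG_iG_i^\top$. This average has mean $V_0$ and mean
squared Frobenius error $O(J^2/N)$. As $V_0\succeq cI$ and $J^2/N\to0$, it follows
that
\begin{equation}\label{e:W}
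\|W_N-W\|=O_p(J/\sqrt N),\qquad (2v)^{-1}I\preceq W_N\preceq(2/c)I .
\end{equation}

\textit{Combination step.} By \eqref{e:lower}, \eqref{e:W} and $S\succeq cI$, both
lower bounds in Lemma~\ref{l:key} hold for \eqref{e:gmm} with $\kappa=c^2/(8v)$.
Part (a) and (D3) give
$\|\widehat h_{\gmm}\|=O_p(\sqrt{vJ/N}+v\|b\|)=O_p(J/\sqrt N)$.
The matrix $(SWS)^{1/2}\Psi(SWS)^{1/2}$ is an orthogonal projection, so
$\Psi\preceq S^{-1}V_0S^{-1}$. Hence $\|\Psi\|=O(v)$ and $\tr\Psi=O(J)$. Since
$h^\circ_{\gmm}$ has mean $-\Psi b$ and covariance $\Psi/N$, it is
$O_p(\sqrt{J/N})$ and lies in $\cT$. By \eqref{e:local}, \eqref{e:W} and (D3), we
may take $\varepsilon=O_p(J/\sqrt N)=o_p(\kappa)$ in part (b). This gives
\begin{equation}\label{e:rem}
\|\widehat h_{\gmm}-h^\circ_{\gmm}\|^2=O_p(vJ^2/N^{3/2}).
\end{equation}
The right side is $o_p(J/N)$ under the growth condition of Theorem~\ref{t:3}, which
proves that theorem. It is $o_p(1/N)$ under the growth condition of
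Theorem~\ref{t:4}.

\textit{Normal limit.} Fix a unit vector $t$, and choose $a\in\cL$ with
$L^\top a=\cH_N^\top\Sigma_\cH^{-1/2}t$. Then $a^\top\Psi a=1$, and the component
along $t$ of the statistic in Theorem~\ref{t:4} is
$\sqrt Na^\top(\widehat h_{\gmm}+\Psi b)$. On $\cL$ we have
$a^\top\Psi a\ge\|a\|^2/\|SWS\|$, so $a$ is bounded. By \eqref{e:rem}, the component
equals
\[
-N^{-1/2}\textstyle\sum_iw^\top G_i+o_p(1),\qquad w=WS\Psi a .
\]
The normalized sum has variance $w^\top V_0w=1$, so $\|w\|^2\le1/c$. Lyapunov's
condition holds because $N^{-2}\sum_i\E(w^\top G_i)^4=O(J^2/N)\to0$, and the
Cram\'er--Wold device gives the stated limit. For the last assertion, multiply by
$\Sigma_\cH^{1/2}$ and note that a nonrandom shift preserves a limit law only if it
tends to zero.
\end{proof}

For a selection matrix $\cH_N$, the entries of $\Delta_N$ are entries of
$\lambda_N\Psi Dx_0$. The centered limit stated by MH therefore follows from
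$\lambda_N=o(N^{-1/2})$ under the hypotheses of Theorem~\ref{t:4} if $\Psi$ has
bounded absolute row sums, or if $v$ and $\|\gamma_0\|$ are bounded. Some condition
of this kind is needed.

\textit{Block Means Example continued}: Here $S=I$, $V_0=\Psi=T$, and the $j$th
coordinate of $Bm$ is $h_j/(1+h_j^2)$. So (F1)--(F3), (D1) and (D2) hold if the
eigenvalues of $T$ are bounded away from zero.

First take $T=I$ and $\lambda_N=N^{-1/4}$. For each fixed $J$, \eqref{e:exp} gives
$\widehat h_{\gmm}/\lambda_N\overset{p}{\to}-\mathbf 1$. For $J$ diverging slowly
enough, the error is then of order $N^{-1/4}\sqrt J$. Thus $\lambda_N=o(1)$ does not
imply the rate $\sqrt{J/N}$.

Next let $T_{1j}=T_{j1}=1/(2\sqrt{J-1})$ for $j>1$, with all other off-diagonal
entries zero. The eigenvalues of $T$ lie in $[1/2,3/2]$. Take $J\to\infty$ with
$J^7/N\to0$, and $\lambda_N=(NJ)^{-1/2}=o(N^{-1/2})$. Then (D3) holds, and for the
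first coordinate $\Delta_N=\lambda_N(1+\sqrt{J-1}/2)$. Theorem~\ref{t:4} gives
$\sqrt N(\widehat\gamma_{1,\gmm}-1)\overset{d}{\to}\cN(-1/2,1)$, which is not
centered.

\section{Smooth Constrained Meta Estimator}\label{s:scm}

The definition of $S_N=\nabla\bar G(\widehat x_{\all})$ involves second derivatives
of the scores, so we add one condition.
\begin{enumerate}
\item[(S)] Each $g_i$ is twice continuously differentiable on $\Theta$. For fixed
$J$, we also require
$\sup_i\E\sup_\Theta(\|\nabla^2g_i\|+\|g_i\|\|\nabla g_i\|)<\infty$.
\end{enumerate}
This condition can be dropped if $(B_N\Gamma_N)(\widehat x_{\all})$ is used in place
of $S_N$.

\begin{theorem}[Consistency of $\widehat\theta_{*,\scm}$]\label{t:5}
Under (S) and the hypotheses of Theorem~\ref{t:1},
$\widehat\theta_{*,\scm}\overset{p}{\to}\theta_{*0}$. Under (S) and the hypotheses
of Theorem~\ref{t:3}, $\|\widehat\theta_{\scm}-\theta_0\|=O_p(\sqrt{J/N})$.
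\end{theorem}

\begin{theorem}[Asymptotic Normality of $\widehat\theta_{*,\scm}$]\label{t:6}
Under (S) and the hypotheses of either Theorem~\ref{t:2} or Theorem~\ref{t:4},
$\sqrt N\|\widehat x_{\scm}-\widehat x_{\gmm}\|\overset{p}{\to}0$. In the first case
$\sqrt N(\widehat\theta_{*,\scm}-\theta_{*0})\overset{d}{\to}\cN(0,\Sigma)$. In the
second, the conclusions of Theorem~\ref{t:4} hold for $\widehat\theta_{*,\scm}$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{t:5} and \ref{t:6}]
By the product rule, $S_N=B_N\Gamma_N+(\nabla B_N)\bar g$, evaluated at
$\widehat x_{\all}$. The blocks of $\nabla B_N$ are uniformly $O_p(1)$ by (S) and
either (F1)--(F2) or (D1)--(D2). By \eqref{e:secant},
$\bar g(\widehat x_{\all})=O_p(\sqrt{J/N})$. So $\|S_N-S\|$ is $o_p(1)$ for fixed
$J$, and is $O_p(\sqrt{J/N})$ for diverging $J$ by \eqref{e:local}.

Apply Lemma~\ref{l:key} to \eqref{e:scm}, with $\cT=\cE=\cL$, $A=A_0=I$,
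$\Omega=S_N^\top W_NS_N$, $\Omega_0=SWS$, and $-\widehat h_{\all}$ in the role of
$z$. The frozen minimizer is
\begin{equation}\label{e:scmfrozen}
h^\circ_{\scm}=\Psi(\Omega_0\widehat h_{\all}-b)
=h^\circ_{\gmm}+\Psi\Omega_0(\widehat h_{\all}-h^\circ_{\all}).
\end{equation}
For fixed $J$ we have $\Omega\overset{p}{\to}\Omega_0\succ0$, and part (a) gives
consistency. Under the hypotheses of Theorem~\ref{t:2}, part (b), \eqref{e:exp} and
\eqref{e:scmfrozen} give $\widehat h_{\scm}=h^\circ_{\gmm}+o_p(N^{-1/2})$.

For diverging $J$, the eigenvalues of $\Omega_0$ lie between $c^2/v$ and a constant.
The matrix $\Psi\Omega_0$ is an orthogonal projection for $\|\cdot\|_{\Omega_0}$, so
$\|\Psi\Omega_0\|^2=O(v)$. By \eqref{e:block}, the last term of \eqref{e:scmfrozen}
has squared norm $O_p(vJ^2/N^{3/2})$. In particular
$h^\circ_{\scm}=O_p(\sqrt{J/N})$. Part (b), with $\kappa=c^2/v$ and
$\varepsilon=O_p(J/\sqrt N)$, then gives \eqref{e:rem} with $\widehat h_{\scm}$ in
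place of $\widehat h_{\gmm}$.

In both cases the SCM estimator has the same expansion as the GMM estimator, and the
conclusions follow as in Section~\ref{s:theory}.
\end{proof}

\section{Discussion}\label{s:disc}

For fixed $J$, the proof of \eqref{e:main} consists of the identity
\eqref{e:secant}, the two inequalities of Lemma~\ref{l:key}, a uniform law of large
numbers and one central limit theorem. The weight matrices need only converge
uniformly, which is why one derivative of the scores suffices for the GMM estimator.
The constraints enter only through the subspace $\cL$, so the argument is the same
for every order of smoothness at the block edges.

The argument has two limitations. Comparing values of the criterion yields a
relative error of order $\sqrt\varepsilon$ rather than $\varepsilon$, and we do not
claim that the growth conditions on $J$ are sharp. Also, the true curve is assumed to
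lie in the constrained basis space. Approximation error would contribute a further
bias, which we have not studied.

\begin{thebibliography}{99}

\bibitem[Andrews(1987)]{andrews}
Andrews, D. W. K. (1987). Consistency in nonlinear econometric models: a generic
uniform law of large numbers. \emph{Econometrica}, 55, 1465--1471.

\bibitem[Fan and Peng(2004)]{fp}
Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number
of parameters. \emph{Annals of Statistics}, 32, 928--961.

\bibitem[Gauss and Nagler(2024)]{gn}
Gauss, J. and Nagler, T. (2024). Asymptotics for estimating a diverging number of
parameters, with and without sparsity. arXiv:2411.17395, revised 2026.

\bibitem[Hansen(1982)]{hansen}
Hansen, L. P. (1982). Large sample properties of generalized method of moments
estimators. \emph{Econometrica}, 50, 1029--1054.

\bibitem[Hector and Song(2020)]{hs}
Hector, E. C. and Song, P. X.-K. (2020). Doubly distributed supervised learning and
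inference with high-dimensional correlated outcomes. \emph{Journal of Machine
Learning Research}, 21. arXiv:2007.08588.

\bibitem[Manschot and Hector(2022)]{mh}
Manschot, C. and Hector, E. C. (2022). Functional regression with intensively
measured longitudinal outcomes: a new lens through data partitioning.
arXiv:2207.13014.

\bibitem[Newey and McFadden(1994)]{nm}
Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing.
In \emph{Handbook of Econometrics}, volume 4, 2111--2245. Elsevier.

\bibitem[Pakes and Pollard(1989)]{pp}
Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization
estimators. \emph{Econometrica}, 57, 1027--1057.

\bibitem[Pilla and Loader(2005)]{pl}
Pilla, R. S. and Loader, C. (2005). On large-sample estimation and testing via
quadratic inference functions for correlated data. arXiv:math/0505360.

\bibitem[Qu et~al.(2000)]{qll}
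Qu, A., Lindsay, B. G. and Li, B. (2000). Improving generalised estimating equations
using quadratic inference functions. \emph{Biometrika}, 87, 823--836.

\bibitem[Sherman(1993)]{sherman}
Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation
estimator. \emph{Econometrica}, 61, 123--137.

\bibitem[Spokoiny(2012)]{spokoiny}
Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Annals of
Statistics}, 40, 2877--2909.

\end{thebibliography}

\end{document}
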